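# Column generation algorithms for nondifferentiable optimization: Convergence with small master problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Column generation for a continuously differentiable objective on a compact convex set converges even if every restricted master problem has only two columns. We extend this theorem of García, Marín and Patriksson to objectives that have a continuous convex first-order model. The class contains the continuously differentiable, the finite convex and the convex composite functions. If the subdifferentials have dimension at most $d$, then master problems with $2d+2$ columns suffice for every accumulation point to be stationary, whatever the number of variables. Columns come from a general closed descent mapping, and every pricing vector is an exact multiplier of an unstabilized master problem. The inner master problems minimize the model, which may be the objective itself in the convex case, and are solved exactly. The outer one may be truncated. The differentiable theorem is the case $d=0$. The order $d$ is optimal: a deterministic method that prices by linear minimization along subgradients, and sees the objective only near its master problems, fails on some convex instance if it is limited to $d$ columns.

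**Key words:** Column generation, simplicial decomposition, nondifferentiable optimization, column dropping, aggregation, closed descent mappings, convex composite functions, lower bounds.

## 1 Introduction

### 1.1 Background

A column generation (CG) algorithm alternates between two problems. The restricted master problem (RMP) minimizes the objective over the convex hull of a few feasible points, the columns. The pricing problem uses first-order information from the RMP to find a new column. The RMP stays tractable only if old columns can be removed, and how many must be kept depends on the problem.

In *differentiable optimization*, two are enough. Column dropping in simplicial decomposition goes back to von Hohenbalken [vHo77], and Hearn et al. [HLV87] bound the size of the RMP by keeping an iterate as a column. García, Marín and Patriksson [GMP03, Thm. 2.2] give a general form of this result. Their objective need not be convex, both problems are treated by closed descent mappings, and the RMP need only contain the segment from the iterate to the new column. A generic scheme that also covers variational inequalities and saddle point problems is developed in [LMP15]. The limited memory methods of Zhou et al. [ZGU18] concern polytopes and, on the column side, a smooth objective.

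In *nondifferentiable optimization*, a column that is profitable for one subgradient need not give descent, and the two-column method can fail; see [Nes18]. Bertsekas and Yu [BeY11] extend simplicial decomposition to convex nondifferentiable objectives by pricing with a multiplier of the RMP. In their scheme the set of columns grows. General rules for dropping cuts, such as those in [EaZ71], do not by themselves bound the number kept.

In *linear semi-infinite programming*, bounded size is attained by the exchange algorithms of Carasso and Laurent [CaL78, LaC78], which handle degeneracy through a chain of subproblems of decreasing dimension. This is the closest precedent we know for the hierarchy used below. Its subproblems are linear, and their size is governed by the number of variables.

In *stabilized and smoothed methods*, little storage is needed because the pricing vector is chosen differently. Examples are level bundle methods [Kiw95] and Frank–Wolfe methods applied to a Moreau envelope [SMW26]. Another approach replaces pricing by the minimization of a nonsmooth model over the whole feasible set [KPWW23].

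### 1.2 The size of the master problem

We keep the pricing problem and the unstabilized RMP, and ask how many columns are needed without differentiability. The answer is governed by the dimension $d$ of the subdifferentials. For an exact penalty function of $d$ smooth side constraints, for instance, the number of variables plays no role.

Theorem 2.6 shows that $2d+2$ columns suffice, on a compact convex set, for every objective with a continuous convex first-order model. For $d=0$ the algorithm is that of [GMP03], and we recover their theorem, with the closedness of the RMP mapping understood jointly in the point and the set. Remark 2.4 shows that this reading is needed. Theorem 4.2 shows that $d$ columns do not suffice for any deterministic local method, as defined in Section 4. We are not aware of an earlier bound of either kind in terms of $d$.

The method nests $d$ levels of column generation. Each level freezes two columns while the next level runs. We prove that at some point the frozen pair forces one generated column to have almost zero reduced cost throughout the next level. This removes one dimension from the set in which the multipliers move. After $d$ levels the multipliers have no room left, and the objective must decrease.

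The result is asymptotic, and we claim no rate. One main iteration may solve up to $L^{d+1}$ pricing problems, where the parameter $L$ tends to infinity, as slowly as one likes.

## 2 A nested column generation method

Let $X\subset\mathbb R^n$ be nonempty, compact and convex. We study the problem

$$
\underset{x\in X}{\text{minimize}}\ f(x). \tag*{[P$(f,X)$]}
$$

Smoothness is replaced by a convex model, as is customary in composite optimization (e.g., [Bur85]).

**Assumption 2.1** (Convex model). *There are functions $m_z:\mathbb R^n\to\mathbb R$, $z\in X$, such that:*

(a) *$m_z(x)$ is convex in $x$ and jointly continuous in $(x,z)$;*

(b) *for each $z\in X$, $m_z(z)=f(z)$ and $f(x)-m_z(x)=o(\|x-z\|)$ as $x\to z$ in $X$.*

In particular, $f$ is continuous. We write $\partial f(z):=\partial m_z(z)$. A point $z$ of a convex set $Y\subseteq X$ is *stationary over $Y$* if it minimizes $m_z$ over $Y$. By (b), this means that the directional derivative of $f$ at $z$ towards every point of $Y$ is nonnegative, so the notion does not depend on the model. The set of stationary points over $X$ is denoted SOL. It is closed and contains the minimizers of $f$. For convex $f$ it equals the set of minimizers.

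Two integers are fixed throughout.

- The number $d\ge0$ satisfies $\dim\partial f(z)\le d$ for all $z\in X\setminus\mathrm{SOL}$.
- The number $r$ is such that each $m_z(x)$ depends on $x$ only through $B_zx$, for some linear map $B_z$ of rank at most $r$.

One may always take $d=r=n$ and $B_z=I$. We let $D$ be the diameter of $X$, and $G$ a bound on $\|v\|$ for $v\in\partial m_z(x)$ and $x,z\in X$. Such a bound exists by (a).

### 2.1 The algorithm

Let $N_X(u)$ denote the normal cone to $X$ at $u$.

**Assumption 2.2** (Column generators).

(a) *The point-to-set mapping $A$ from $X\times\mathbb R^n$ to $X$ has a closed graph and is nonempty wherever it is called. If $y\in A(u,v)$ and $-v\notin N_X(u)$, then $v^{\mathrm T}(y-u)<0$.*

(b) *The optional point-to-set mapping $A'$ from $X$ to $X$ has a closed graph and nonempty values. If $y\in A'(x)$ and $x\notin\mathrm{SOL}$, then $f(y)<f(x)$.*

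**Assumption 2.3** (Outer RMP mapping). *For each compact convex $Y\subseteq X$ and $x\in Y$, the set $R(x,Y)\subseteq Y$ is nonempty, and:*

(a) *if $x^j\to x$, $Y^j\to Y$ in the Hausdorff metric, and $R(x^j,Y^j)\ni\xi^j\to\xi$, then $\xi\in R(x,Y)$;*

(b) *if $\xi\in R(x,Y)$ and $x$ is not stationary over $Y$, then $f(\xi)<f(x)$.*

Exact minimization of $f$ over $Y$ satisfies Assumption 2.3. So does minimization of $m_x$ over $Y$ followed by an exact line search. Both assumptions are preserved under finite unions of mappings, so one may switch freely within finite collections, as in [GMP03].

**Remark 2.4** (Joint closedness). The assumption in [GMP03] is worded for each fixed $Y$, while the proof passes to the limit in $Y$. Closedness for fixed $Y$ is not enough. Let $f(x)=x$ on $[0,1]$ and

$$
R(x,[\alpha,\beta])=\{x-s(\beta)(x-\alpha)\},
$$

where $s(\beta)=\frac12-\frac1{4\beta}$ for $\beta>\frac12$, and $s(\beta)=1$ otherwise. On each interval this is a continuous descent mapping whose only fixed point is the minimizer. Starting from $x^0=1$, with the column $0$ and $Y=[0,x^t]$, we get $x^{t+1}=x^t/2+1/4\to1/2$. □

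We next describe the inner RMP. Fix $z\in X$. For a nonempty finite set $P\subset X$, let

$$
\mu(P):=\min\{m_z(x)\mid x\in\operatorname{conv}P\}. \tag*{[RMP$(P)$]}
$$

A *price function* of $P$ is an affine function $w$ with

$$
w\ge0\ \text{ on }P,\qquad w\le m_z-\mu(P)\ \text{ on }\mathbb R^n. \tag{1}
$$

Let $W(P)$ be the set of these functions. If $u$ is any solution of RMP$(P)$, then (1) forces $w(u)=0$. Hence $W(P)$ consists exactly of the reduced costs $w(x)=v^{\mathrm T}(x-u)$, with $v$ in the multiplier set

$$
V(P):=\{v\in\partial m_z(u)\mid v^{\mathrm T}(p-u)\ge0,\ p\in P\}.
$$

This set is compact and convex, and it is nonempty by the optimality conditions [Roc70, Thm. 27.4]. By (1), price functions are constant along the kernel of $B_z$.

Outputs of $A$ are called *generated columns*. Every column formed below is stored as an explicit convex combination of generated columns. Given such a point $a$, Carathéodory's theorem [Roc70, Thm. 17.1], applied in the range of $B_z$, selects $s\le r+1$ of the columns in its expansion and convex weights such that

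$$
a':=\sum_{i=1}^s\beta_iy_i,\qquad B_za'=B_za,\qquad \beta_1\ge\dots\ge\beta_s>0 .
$$

We call $y_1$ the *leading column*. One of two rules is used to replace $a$ by a set $C(a)$.

- *Aggregation:* $C(a):=\{y_1,\ (1-\beta_1)^{-1}\sum_{i\ge2}\beta_iy_i\}$, the second point being omitted if $s=1$.
- *Dropping:* $C(a):=\{y_1,\dots,y_s\}$.

Under either rule $a'\in\operatorname{conv}C(a)$ and $\beta_1\ge1/(r+1)$. Consequently, every price function $w$ that is nonnegative on $C(a)$ satisfies

$$
0\le w(y_1)\le(r+1)\,w(a')=(r+1)\,w(a). \tag{2}
$$

Table 1 defines the procedure that produces columns. Its arguments are a depth $k$ and a set $F$ of frozen columns. The point $z$ and an integer $L\ge1$ stay fixed while it runs.

**Table 1: The procedure $\mathrm{Col}_k(F)$**

---

*Depth $k=0$.*

1. (*RMP*): Solve RMP$(F)$. Let $u$ be a solution and $V:=V(F)$.
2. (*Pricing*): Choose $v_1\in V$. Let $\ell:=1$ if $V$ is a singleton, and $\ell:=L$ otherwise. For $j=1,\dots,\ell$, choose $y_j\in A(u,v_j)$ and let $v_{j+1}$ be the Euclidean projection of $v_j+(y_j-u)/\sqrt L$ onto $V$.
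3. (*Output*): Let $a:=\ell^{-1}\sum_jy_j$. Return $\{a'\}$ under aggregation and $C(a)$ under dropping. The Carathéodory reduction is applied to the running average after each new column.

*Depth $k\ge1$.* Let $E_0:=\emptyset$, perform the following rounds $j=1,\dots,L$, and return $E_L$.

1. (*Column generation*): Let $E'_j:=\mathrm{Col}_{k-1}(F\cup E_{j-1})$.
2. (*RMP*): Solve RMP$(F\cup E_{j-1}\cup E'_j)$. Write the solution as $u_j=(1-\lambda_j)\phi_j+\lambda_ja_j$, with $\lambda_j\in[0,1]$, $\phi_j\in\operatorname{conv}F$ and $a_j\in\operatorname{conv}(E_{j-1}\cup E_j')$.
3. (*Reduction*): Let $E_j:=C(a_j)$.

---

The projections only select among the exact multipliers of one RMP, and they are not needed when the multiplier is unique. Section 5 shows that the selection cannot be left arbitrary. The complete method is given in Table 2.

**Table 2: The algorithm**

---

0. (*Initialization*): Choose $x^0\in X$ and positive integers $L_t\to\infty$. Let $t:=0$.
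1. (*Termination*): Stop if $x^t\in\mathrm{SOL}$.
2. (*Column generation*): Do either (a) or (b).
   - (a) Let $E^t:=\mathrm{Col}_d(\{x^t\})$, with $z=x^t$ and $L=L_t$.
   - (b) Let $E^t:=\{y^t\}$, where $y^t\in X$ and $f(y^t)\le f(\zeta^t)$ for some $\zeta^t\in A'(x^t)$.
3. (*Set augmentation*): Choose a compact convex set $X^{t+1}\subseteq X$ containing $\{x^t\}\cup E^t$.
4. (*Outer RMP*): Choose $\xi^t\in R(x^t,X^{t+1})$, and then $x^{t+1}\in X^{t+1}$ with $f(x^{t+1})\le\min\{f(x^t),f(\xi^t)\}$. After Step 2(b), require also $f(x^{t+1})\le f(y^t)$.
5. (*Update*): Increase $t$ by one and return to Step 1.

---

### 2.2 The convergence result

The main work lies in the following proposition, which is proved in Section 3.

**Proposition 2.5** (Uniform descent). *Let Assumptions 2.1 and 2.2(a) hold, and let $\bar x\in X\setminus\mathrm{SOL}$. There are $\sigma>0$, an integer $L_*$ and a neighbourhood $U$ of $\bar x$ such that, for $z\in U\cap X$ and $L\ge L_*$, every output $E$ of $\mathrm{Col}_d(\{z\})$ satisfies*

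$$
\mu(\{z\}\cup E)\le f(z)-\sigma .
$$

**Theorem 2.6** (Global convergence). *Let $X$ be compact and convex, and let Assumptions 2.1–2.3 hold.*

(a) *The algorithm either stops at a point of* SOL *or satisfies $\operatorname{dist}(x^t,\mathrm{SOL})\to0$.*

(b) *Under aggregation, every inner RMP and the smallest admissible set $X^{t+1}$ have at most $2d+2$ columns.*

(c) *Under dropping, they have at most $(d+1)(r+1)+1$ columns, and every inner RMP consists of $x^t$ and generated columns. Under either rule, Step 2(a) stores at most $(d+1)(r+1)+1$ generated columns at a time.*

**Proof.** (a) The argument is of Zangwill's type [Zan69]. Suppose that the algorithm does not stop. The values $f(x^t)$ decrease to a limit $f_\infty$. Assume that a subsequence of $\{x^t\}$ converges to some $\bar x\notin\mathrm{SOL}$, so that $f(\bar x)=f_\infty$.

If Step 2(b) is used infinitely often along this subsequence, we may assume that $\zeta^t\to\zeta\in A'(\bar x)$. From $f(x^{t+1})\le f(\zeta^t)$ we get $f_\infty\le f(\zeta)<f(\bar x)$, a contradiction.

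Otherwise, Proposition 2.5 provides, for all large $t$ in the subsequence, points $u^t\in X^{t+1}$ with $m_{x^t}(u^t)\le f(x^t)-\sigma$. The nonempty compact convex subsets of $X$ form a compact space in the Hausdorff metric. We may therefore assume that

$$
X^{t+1}\to Y,\qquad u^t\to\bar u\in Y,\qquad \xi^t\to\xi\in R(\bar x,Y).
$$

Since $m_{\bar x}(\bar u)\le f(\bar x)-\sigma$, the point $\bar x$ is not stationary over $Y$. Hence $f_\infty\le f(\xi)<f(\bar x)$, again a contradiction. Every accumulation point thus lies in SOL, and compactness gives (a).

(b) A call of depth $k$ receives at most $1+2(d-k)$ frozen columns. It returns one column if $k=0$, and at most two otherwise. Its own RMPs therefore have at most $2d+1$ columns if $k=0$, at most $(2d-1)+2+1$ if $k=1$, and at most $(2d-3)+2+2$ if $k\ge2$. The set $\{x^t\}\cup E^t$ has at most two points if $d=0$, and at most three otherwise.

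(c) At any moment, at most $d$ calls of positive depth hold a set $E_j$. In addition there is either one returned set or one running average. Each of these at most $d+1$ objects is expanded in at most $r+1$ generated columns, and one further column may await reduction. Under dropping, an RMP consists of $x^t$ and at most $d+1$ such sets. ∎

### 2.3 Instances of the algorithm

**Differentiable objectives.** Take $m_z(x)=f(z)+\nabla f(z)^{\mathrm T}(x-z)$ and $d=0$. Step 2(a) is then a single call to $A(x^t,\nabla f(x^t))$, and $L_t$ plays no role. Steps 2(a) and 2(b) correspond to the two types of generator in [GMP03, Assumption 2.1(c)]. The last requirement in Step 4 is also used in the proof given there. Theorem 2.6 thus contains [GMP03, Thm. 2.2], read as in Remark 2.4.

**Composite objectives.** Let $f=g+h\circ c$, where $g$ and $c:\mathbb R^n\to\mathbb R^q$ are continuously differentiable and $h$ is finite and convex. Take

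$$
m_z(x)=g(z)+\nabla g(z)^{\mathrm T}(x-z)+h\bigl(c(z)+c'(z)(x-z)\bigr).
$$

Assumption 2.1(b) holds because $h$ is locally Lipschitz. We may take $d=q$ and $r=q+1$. This covers exact penalty functions of $q$ side constraints. The RMPs have at most $2q+2$ columns, and $O(q^2)$ generated columns are stored, independently of $n$. For the maximum of $q$ smooth functions, $d=q-1$ will do.

**Maxima of compact families.** Let $f(x)=\max_{s\in S}\Phi(x,s)$, with $S$ compact and $\Phi$, $\nabla_x\Phi$ continuous. The maximum over $S$ of the linearizations at $z$ is a model, by the uniform continuity of $\nabla_x\Phi$ on $X\times S$.

**Convex objectives.** For a finite convex $f$, take $m_z=f$ and $B_z=I$. Use Step 2(a), the smallest set in Step 3, and exact minimization in Step 4. Then every RMP minimizes $f$ itself, and its feasible set contains the solution of the preceding RMP. The method is simplicial decomposition as in [BeY11], equipped with rules for choosing multipliers and removing columns. By Theorem 2.6(c), dropping alone gives convergence with at most $(d+1)(n+1)+1$ columns, whether or not $X$ is polyhedral.

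**Generators.** The linear pricing problem $A(u,v)=\arg\min_{y\in X}v^{\mathrm T}y$ satisfies Assumption 2.2(a). So does the nonlinear one,

$$
A(u,v)=\arg\min_{y\in X}\{v^{\mathrm T}y+\varphi(y,u)\},
$$

where $\varphi$ is continuous, convex and differentiable in $y$, and satisfies $\varphi(u,u)=0$ and $\nabla_y\varphi(u,u)=0$. Indeed $\varphi\ge0$, and $u$ is not a minimizer when $-v\notin N_X(u)$.

## 3 Properties of the inner RMP

We fix $z$ and $L$ until Section 3.3. Consider a call $\mathrm{Col}_k(F)$. For every call $\mathrm{Col}_0(F')$ that occurs within it, with output $E'$, we say that the sets $F'$ and $F'\cup E'$ are *recorded*. For $k=0$ this refers to the call itself. The price functions of recorded sets are also called recorded. The record is used only in the analysis. Every recorded set contains $F$, so every recorded function is nonnegative on $F$.

### 3.1 Descent

**Definition 3.1** (Deep call). Let $\delta>0$. A call is *$\delta$-deep* if every call $\mathrm{Col}_0(F')$ within it has the following two properties.

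(i) Each column $y_j$ that it generates satisfies $w(y_j)\le-\delta$ for some $w\in W(F')$.

(ii) The average $a$ of these columns satisfies $w(a)\le-\delta$ for all $w\in W(F')$. □

**Lemma 3.2** (Monotonicity). *Let $E$ be the output of $\mathrm{Col}_k(F)$.*

(a) *For every recorded set $P$, $\mu(F\cup E)\le\mu(P)$. If $k\ge1$, then $m_z(u_j)\le\mu(P)$ for every $P$ recorded in rounds $1,\dots,j$.*

(b) *If the call is $\delta$-deep, then $\mu(F\cup E)<\mu(F)$. If also $k\ge1$, then $m_z(u_j)<\mu(F)$ for all $j$.*

**Proof.** For $k=0$, part (a) is immediate. Suppose that the call is $\delta$-deep and that $\mu(F\cup E)=\mu(F)$. By (1), any $w\in W(F\cup E)$ then belongs to $W(F)$. But $w(a)=w(a')\ge0$, since $a'\in\operatorname{conv}E$. This contradicts (ii).

Let $k\ge1$. The point $(1-\lambda_j)\phi_j+\lambda_ja_j'$ lies in $\operatorname{conv}(F\cup E_j)$ and has the same image under $B_z$ as $u_j$. Hence

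$$
\mu(F\cup E_j)\le m_z(u_j)=\mu(F\cup E_{j-1}\cup E_j')\le\mu(F\cup E_{j-1}). \tag{3}
$$

By induction on $k$, the middle value is at most $\mu(P)$ for every $P$ recorded in round $j$. Also by induction, the last inequality is strict for a $\delta$-deep call. Chaining (3) over the rounds proves both parts. ∎

### 3.2 Frozen columns restrict the multipliers

All price functions, for all $z$, belong to the family

$$
\{x\mapsto v^{\mathrm T}(x-u)\mid \|v\|\le G,\ u\in X\},
$$

which is compact in the maximum norm on $X$. For $\eta>0$, fix a cover of this family by finitely many sets of diameter at most $\eta$. We call these sets *cells* and denote their number by $N(\eta)$.

**Lemma 3.3** (Triangular system). *Let $L>N(\eta)$, and let $\mathrm{Col}_k(F)$ be $\delta$-deep. Then there are recorded functions $w_0,\dots,w_{k+1}$ and points $p_0,\dots,p_k\in X$ such that*

$$
\begin{aligned}
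w_i(p_i)&\le-\delta, && 0\le i\le k,\\
w_l(p_i)&\ge0, && 0\le i<l\le k+1,\\
w_l(p_i)&\le(r+1)\eta, && 0\le i<l\le k+1,\quad i<k .
\end{aligned} \tag{4}
$$

**Proof.** We use induction on $k$. For $k=0$, let $E$ be the output and take $p_0=a$, $w_0\in W(F)$ and $w_1\in W(F\cup E)$.

Let $k\ge1$. For each cell that contains a recorded function, mark the first round in which one of its functions is recorded. Since $L>N(\eta)$, some round is unmarked. Round 1 is marked, so we may denote this round by $j+1$, with $j\ge1$. Every function recorded in round $j+1$ is within $\eta$ of a function recorded in rounds $1,\dots,j$.

Let $w\in W(P)$ be recorded in rounds $1,\dots,j$. By (1) and Lemma 3.2(a),

$$
(1-\lambda_j)\,w(\phi_j)+\lambda_j\,w(a_j)=w(u_j)\le m_z(u_j)-\mu(P)\le0 .
$$

Here $w(\phi_j)\ge0$, because $F\subseteq P$. Moreover $\lambda_j>0$, because $m_z(u_j)<\mu(F)$ by Lemma 3.2(b). Therefore

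$$
w(a_j)\le0. \tag{5}
$$

No lower bound on $\lambda_j$ is needed for this conclusion.

Now let $\tilde w$ be recorded in round $j+1$. By (5) and the choice of the round, $\tilde w(a_j)\le\eta$. The set $E_j=C(a_j)$ is frozen in that round, so $\tilde w\ge0$ on $E_j$. Let $p_0$ be its leading column. Then (2) gives

$$
0\le\tilde w(p_0)\le(r+1)\eta. \tag{6}
$$

The column $p_0$ was generated in one of the rounds $1,\dots,j$ of the present call. By Definition 3.1(i), some recorded function $w_0$ satisfies $w_0(p_0)\le-\delta$.

Apply the induction hypothesis to the call $\mathrm{Col}_{k-1}(F\cup E_j)$ of round $j+1$. Label the resulting functions $w_1,\dots,w_{k+1}$ and the resulting points $p_1,\dots,p_k$. Each of these functions satisfies (6), which completes (4). ∎

### 3.3 Proof of Proposition 2.5

Suppose that the proposition fails. Then there are $z^\nu\to\bar x$, $L^\nu\to\infty$ and $\varepsilon_\nu\to0$, together with calls $\mathrm{Col}_d(\{z^\nu\})$ whose outputs $E^\nu$ satisfy $\mu(\{z^\nu\}\cup E^\nu)\ge f(z^\nu)-\varepsilon_\nu$. Every set $P$ recorded in the $\nu$th call contains $z^\nu$, and $\mu(P)\ge f(z^\nu)-\varepsilon_\nu$ by Lemma 3.2(a). By (1), every function $w$ recorded in that call satisfies

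$$
w(z^\nu)\ge0,\qquad w\le m_{z^\nu}-f(z^\nu)+\varepsilon_\nu\ \text{ on }\mathbb R^n. \tag{7}
$$

We first show that the calls are $\delta$-deep for a common $\delta$. Since $\bar x\notin\mathrm{SOL}$, there are $\hat y\in X$ and $\theta>0$ with $m_{\bar x}(\hat y)\le f(\bar x)-2\theta$. For large $\nu$, (7) gives $w(\hat y)\le-\theta$ for every recorded $w$. Each use of the generator thus produces a triple in the compact set

$$
\{(u,v,y)\mid y\in A(u,v),\ \|v\|\le G,\ v^{\mathrm T}(\hat y-u)\le-\theta\}.
$$

On this set $-v\notin N_X(u)$, so $v^{\mathrm T}(y-u)<0$. By compactness, $v^{\mathrm T}(y-u)\le-2\delta$ on it for some $\delta>0$. This proves (i) of Definition 3.1, and also (ii) for calls in which $V$ is a singleton.

For the other calls of depth zero we use the estimate for projected online gradient steps from [Zin03]. Write $L=L^\nu$. For $v\in V$, nonexpansiveness of the projection gives

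$$
\|v_{j+1}-v\|^2\le\|v_j-v\|^2+\frac2{\sqrt L}(v_j-v)^{\mathrm T}(y_j-u)+\frac{D^2}L .
$$

Summing over $j=1,\dots,L$ and using $\|v_1-v\|\le2G$, we obtain

$$
v^{\mathrm T}(a-u)\le\frac1L\sum_{j=1}^Lv_j^{\mathrm T}(y_j-u)+\frac{4G^2+D^2}{2\sqrt L}\le-\delta
$$

for large $\nu$. Hence (ii) holds as well.

Since $L^\nu\to\infty$, we can choose $\eta_\nu\to0$ with $N(\eta_\nu)<L^\nu$ for large $\nu$. Apply Lemma 3.3 with $k=d$. Pass to a subsequence along which the points and the coefficients of the affine functions converge, and denote the limits by $p_0,\dots,p_d$ and $w_0,\dots,w_{d+1}$.

By (7), $w_i(\bar x)\ge0$ and $w_i\le m_{\bar x}-f(\bar x)$ on $\mathbb R^n$. Thus $w_i(\bar x)=0$, and

$$
w_i(x)=v_i^{\mathrm T}(x-\bar x)\qquad\text{for some }v_i\in\partial f(\bar x).
$$

The limits satisfy (4) with $\eta=0$. Consider the square matrix with entries

$$
M_{li}:=(v_l-v_{d+1})^{\mathrm T}(p_i-\bar x)=w_l(p_i)-w_{d+1}(p_i),\qquad 0\le l,i\le d .
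$$

If $l>i$, then $i<d$, and both terms on the right vanish. On the diagonal, $M_{ii}\le-\delta$. So $M$ is triangular and nonsingular, and the $d+1$ vectors $v_l-v_{d+1}$ are linearly independent. This contradicts $\dim\partial f(\bar x)\le d$. ∎

## 4 A lower bound on the number of columns

We now show that the size of the RMP must grow linearly with $d$. The class of methods considered allows unlimited storage and arbitrary aggregation.

**Definition 4.1** (Local method). A *local method with $s$ columns* is a deterministic method for convex instances of P$(f,X)$. It is given $X$ and $x^0$, and it works as follows.

1. In step $i=1,2,\dots$ it chooses a set $P_i$ of at most $s$ points in the convex hull of $x^0$ and the columns generated so far.
2. It then generates finitely many columns, possibly none. Each minimizes $v^{\mathrm T}y$ over $X$, for a subgradient $v$ of $f$ at some point of $\operatorname{conv}P_i$.
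3. If two objectives agree on a neighbourhood of $\operatorname{conv}P_1\cup\dots\cup\operatorname{conv}P_i$, then it makes the same choices for both, up to and including $P_{i+1}$.

Its iterates lie in the convex hull of $x^0$ and the generated columns. □

The convex instance of Section 2.3, with linear pricing, aggregation and fixed tie-breaking rules, is a convergent local method with $2d+2$ columns.

**Theorem 4.2** (Failure with $d$ columns). *For every $d\ge1$ there are a compact convex set $X\subset\mathbb R^{d+1}$ and a point $x^0\in X$ with the following property. For each local method with $d$ columns there is a finite convex $f$, with $\dim\partial f\le d$ everywhere, for which the iterates stay at a positive distance from* SOL.

**Proof.** We build $f$ while the method runs, in the manner of a resisting oracle [NeY83]. Let

$$
X:=\{(\xi,\tau)\in\mathbb R^d\times\mathbb R\mid\tau\ge0,\ \|\xi\|+\tau\le1\},\qquad x^0:=0,
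$$

and identify the base $X_0:=\{(\xi,\tau)\in X\mid\tau=0\}$ with the unit ball of $\mathbb R^d$. All objectives will have the form $g(\xi)-\tau/2$ with $g$ convex, so their subdifferentials have dimension at most $d$. A subgradient $(e,-1/2)$ with $\|e\|>1/2$ generates the unique column $(-e/\|e\|,0)$, which lies in $X_0$.

Let $\rho_i:=\frac12+2^{-i-1}$. We construct convex 1-Lipschitz functions $g_i$ and nested closed balls $O_i\subset\mathbb R^d$, with centres $b_i$ and radii $\gamma_i>0$, such that

$$
g_i(\xi)\ge g_i(b_i)+\rho_i\|\xi-b_i\|,\qquad\xi\in\mathbb R^d. \tag{8}
$$

We also require that, when the method is run on $g_i(\xi)-\tau/2$, the sets $P_1,\dots,P_i$ lie in $X_0$ and their convex hulls miss $O_i$. By (8), every subgradient of $g_i$ at a point other than $b_i$ has norm at least $\rho_i>1/2$. Hence all columns of the first $i$ steps lie in $X_0$, and so does the next set $P_{i+1}$.

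Start with $g_0(\xi)=\|\xi\|$, $b_0=0$ and $\gamma_0=1/2$. Given $g_i$, the set $\operatorname{conv}P_{i+1}$ has empty interior in $\mathbb R^d$, because $P_{i+1}$ has at most $d$ points. Choose $b_{i+1}\notin\operatorname{conv}P_{i+1}$ with

$$
\varepsilon:=\|b_{i+1}-b_i\|\le\gamma_i(\rho_i-\rho_{i+1})/2,
$$

and put

$$
g_{i+1}(\xi):=\max\{g_i(\xi),\ g_i(b_i)+\varepsilon+\rho_{i+1}\|\xi-b_{i+1}\|\}.
$$

Since $g_i$ is 1-Lipschitz, $g_{i+1}(b_{i+1})=g_i(b_i)+\varepsilon$, and (8) holds for $i+1$. By (8) for $i$, the second term in the maximum is at most

$$
g_i(\xi)+2\varepsilon-(\rho_i-\rho_{i+1})\|\xi-b_i\| .
$$

Thus $g_{i+1}=g_i$ outside $O_i$, and $0\le g_{i+1}-g_i\le2\varepsilon$ everywhere. By locality, replacing $g_i$ by $g_{i+1}$ does not change $P_1,\dots,P_{i+1}$. Choose a closed ball $O_{i+1}\subseteq O_i$, centred at $b_{i+1}$, that misses $\operatorname{conv}P_{i+1}$. This completes the induction.

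The numbers $\varepsilon$ are summable. So $g_i$ converges uniformly to a convex function $g$, and $b_i$ converges to a minimizer $b$ of $g$ with $\|b\|\le1/2$. If the method stops after finitely many steps, take the last $g_i$ and $b_i$ instead.

For every $i$ we have $g=g_i$ outside $O_i$. On $f(\xi,\tau):=g(\xi)-\tau/2$, the method therefore makes the choices found above and never leaves $X_0$. But $(b,1/2)\in X$, and

$$
f(b,1/2)=g(b)-\tfrac14=\min_{X_0}f-\tfrac14 .
$$

The compact sets $X_0$ and SOL are thus disjoint. ∎

For local methods, the least number of columns that guarantees convergence on all convex instances with $\dim\partial f\le d$ therefore lies between $d+1$ and $2d+2$. We do not know its exact value.

## 5 A degenerate example

Table 1 prescribes which multipliers to use when the RMP has several. The following example shows that if an arbitrary multiplier may be returned, then no fixed number of columns suffices, even for $d=2$.

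Fix $s\ge3$ and $0<\varepsilon<1/\cos(\pi/s)-1$. In $\mathbb R^2\times\mathbb R$, let

$$
f(\xi,\tau):=\tau+2\|\xi\|,\qquad K:=\{(\xi,\tau)\mid\|\xi\|\le\tau\le1\},\qquad X:=\operatorname{conv}\bigl(K\cup\{(0,-\varepsilon)\}\bigr).
$$

The origin is not optimal, since $f(0,-\varepsilon)=-\varepsilon$. Consider any RMP with at most $s$ columns $(\xi_i,\tau_i)\in K$ whose convex hull contains the origin. Its unique solution is the origin.

The directions of the nonzero vectors $-\xi_i$ leave free an arc of the unit circle of length at least $2\pi/s$. Its midpoint $e$ satisfies $e^{\mathrm T}\xi_i\ge-\cos(\pi/s)\|\xi_i\|$ for all $i$. Let

$$
v:=\bigl(e/\cos(\pi/s),\,1\bigr).
$$

Then $v\in\partial f(0)$, because $\cos(\pi/s)\ge1/2$, and $v^{\mathrm T}(\xi_i,\tau_i)\ge\tau_i-\|\xi_i\|\ge0$. So $v$ is an exact multiplier of the RMP.

Linear pricing with $v$ returns $(-e,1)\in K$, whose reduced cost $1-1/\cos(\pi/s)$ is less than $-\varepsilon$. Hence a method that starts at the origin, retains its iterate and receives these multipliers never moves, however it drops or aggregates columns within the limit $s$. With the selection in Table 1, six columns suffice on the same instance, by Theorem 2.6.
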